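# THE CRITICAL THICKNESS OF A HÖLDER INCLUSION CONSTRAINT IN OPTIMALITY CONDITIONS WITH PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Luu proved a Fritz John condition for the problem $\min F(x,u)$, s.t. $G(x,u)\cap(-M)\neq\emptyset$, $0\in P(x,u)$, in Banach spaces, assuming that every $P(.,u)$ has smooth sections. Under assumptions of their type, we keep the sections only at the optimal parameter and ask that each $P(.,u)$ be $\theta$-Hölder, $0<\theta<1$. The condition then holds if, for one parameter, the values of $P$ contain balls with bounded centres and radii of larger order than $\|x-x_0\|^{\theta/(1-\theta^2)}$. If the centres are $\gamma$-Hölder, $0\le\gamma\le\theta$, the exponent becomes $\theta/((1-\theta)(1+\theta-\gamma))$. Examples show that the condition fails at the critical order whenever the range space of $P$ has an infinite-dimensional complemented subspace with an unconditional basis and, for $\gamma=\theta$, whenever it is infinite-dimensional.

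*Key words and phrases.* Fritz John condition, inclusion constraint, Hölder multifunction, inradius, convexlikeness, Lusternik theorem.

## 1. Introduction

Multiplier rules for multifunctions are usually obtained in one of two ways. If the ordering cones have interior points, a separation theorem is enough, see [4], [14]. If an equation or inclusion is present, one must also construct exact solutions of it. For problems with parameters this is done with the Lusternik theorem in [7], [8]. To apply that theorem, Khanh and Luu [8] assume that the inclusion constraint has continuously differentiable sections for every value of the parameter. In their final remarks they raise the question of omitting sections.

For finitely many equations, Brouwer's theorem can replace the Lusternik theorem, as in Halkin [6]. In infinite dimensions this is not possible in general, since even Lipschitz maps may have no approximate fixed points [2], [10]. Fixed point free Hölder maps are studied in [1]. Kirk [9] showed, however, that a $\theta$-Hölder self-map of a bounded convex set, with constant $h<1$, has minimal displacement at most $h^{1/(1-\theta)}$. One may hope that such an error is absorbed when the values of the constraint have interior. Interior points have long served as a substitute for compactness in the existence theory of differential inclusions [5].

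This note determines how much interior is needed. For $0<\theta<1$ and $0\le\gamma\le\theta$ put

$$\beta=\beta(\theta,\gamma):=\frac{\theta}{(1-\theta)(1+\theta-\gamma)}. \tag{1}$$

Suppose that the constraint is $\theta$-Hölder and that, for one parameter, its values contain balls with $\gamma$-Hölder centres. Under assumptions (i)–(iv) below, radii of larger order than $\|x-x_0\|^\beta$ give the Fritz John condition (Theorem 1). In the spaces named in the abstract, no constant multiple of $\|x-x_0\|^\beta$ does (Theorem 2).

The value $\beta(\theta,\theta)=\theta/(1-\theta)$ is the one suggested by [9] and [2]. The main point is what happens for $\gamma<\theta$. If the centres are only bounded, the exponent drops to $\theta/(1-\theta^2)$, and this loss cannot be avoided. We know of no earlier result relating the inradius to the Hölder exponent in this way.

Let $X,Y,Z,W$ be real Banach spaces, let $K\subset Y$ and $M\subset Z$ be convex cones containing the origin and having nonempty interiors, and let $U$ be a set. Let $F,G,P$ be multifunctions with nonempty values from $X\times U$ into $Y,Z,W$. As in [8], consider

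$$(\tilde P)\qquad \min F(x,u),\qquad G(x,u)\cap(-M)\ne\emptyset,\qquad 0\in P(x,u).$$

Fix a feasible $(x_0,u_0)$, $f_0\in F(x_0,u_0)$ and $g_0\in G(x_0,u_0)\cap(-M)$. The triple $(x_0,u_0;f_0)$ is a *local weak minimum* if $F(x,u)$ misses $f_0-\operatorname{int}K$ for all feasible $(x,u)$ with $x$ near $x_0$.

We write $DF$, $DG$, $DP$ for the Clarke derivatives of $F(.,u_0)$, $G(.,u_0)$, $P(.,u_0)$ at $(x_0,f_0)$, $(x_0,g_0)$, $(x_0,0)$. Their graphs are the Clarke tangent cones to the corresponding graphs, and so are closed convex cones. The symbols $\bar B$ and $B(c,r)$ denote the closed unit ball and an open ball. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** The *Fritz John condition* holds if there is a nonzero $(\lambda,\mu,\nu)\in K^\star\times M^\star\times W^\star$ with $\langle\mu,g_0\rangle=0$ such that, for all $(x,u)\in X\times U$,

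$$\langle\lambda,DFx+F(x_0,u)-f_0\rangle+\langle\mu,DGx+G(x_0,u)-g_0\rangle+\langle\nu,DPx+P(x_0,u)\rangle\subset\mathbb R_+. \tag{2}$$

The following assumptions are used throughout.

(i) $L:=DP(X)$ is a subspace of finite codimension. For each $\bar x$ and $p'\in DP\bar x$, $P(.,u_0)$ has a $C^1$ section $p_0$ on a neighborhood of $x_0$ with $p_0(x_0)=0$, $p_0'(x_0)\bar x=p'$ and $p_0'(x_0)X=L$.

(ii) $\operatorname{dom}DF=X$. For $f'\in DF\bar x$ and $\varepsilon>0$, one has $F(x_0+tx,u_0)\subset f_0+tf'+\varepsilon t\bar B-K$ for all $x$ near $\bar x$ and all small $t>0$. The same holds for $G,g_0,M$.

(iii) For $u\in U$, $f\in F(x_0,u)$ and $\varepsilon>0$, the set $F(x,u)$ meets $f+\varepsilon\bar B-K$ for all $x$ near $x_0$. The same holds for $G,M$.

(iv) For $x$ near $x_0$, $(F,G,P)(x,.)$ is $K\times M\times\{0\}$-convexlike. That is, the following set is convex:

$$\Phi(x):=\bigcup_{u\in U}(F(x,u)+K)\times(G(x,u)+M)\times P(x,u).$$

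These correspond to $(i_1)$, (ii), (iii), (iv) of [8, Theorem 1]. We require in addition that $DF$ and $DG$ be defined everywhere, and we impose (iii) pointwise but for all $u$, including $u_0$. The remaining assumption $(i_2)$ of [8] asks for $C^1$ sections of $P(.,u)$ for $u\ne u_0$. It is replaced by the next two properties.

**Definition 2.** $P$ is *$\theta$-Hölder* if for each $u\in U$ there are a constant $C$ and a neighborhood of $x_0$ on which

$$P(x,u)\subset P(x',u)+C\|x-x'\|^\theta\bar B.$$

**Definition 3.** Let $\rho:\mathbb R_+\to\mathbb R_+$ be nondecreasing. $P$ is *$(\rho,\gamma)$-thick* if there are $u_*\in U$ and a map $c$ from a neighborhood of $x_0$ into $W$ such that, on this neighborhood,

$$B\big(c(x),\rho(\|x-x_0\|)\big)\subset\operatorname{conv}P(x,u_*),\qquad \|c(x)-c(x')\|\le C\|x-x'\|^\gamma\quad(x\ne x').$$

For $\gamma=0$ the last inequality says only that $c$ is bounded. Neither definition requires $P$ to have closed values.

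## 2. Necessary optimality conditions

**Theorem 1.** *Let $0<\theta<1$ and $0\le\gamma\le\theta$. Assume (i)–(iv), and let $P$ be $\theta$-Hölder and $(\rho,\gamma)$-thick with*

$$\limsup_{t\to0^+}\ \rho(t)\,t^{-\beta(\theta,\gamma)}=\infty. \tag{3}$$

*If $(x_0,u_0;f_0)$ is a local weak minimum of $(\tilde P)$, then the Fritz John condition holds.*

*Proof.* Take $x_0=0$ and suppose that the Fritz John condition fails. The first two steps follow the scheme of [7], [8].

*Step 1: a descent direction.* Consider the convex set

$$\mathcal C=\bigcup_{x\in X}(DFx\times DGx\times DPx)+\Phi(0)-(f_0,0,0).$$

A nonzero continuous functional $(\lambda,\mu,\nu)$ that is nonnegative on $\mathcal C$ has $\lambda\in K^\star$ and $\mu\in M^\star$. It also has $\langle\mu,g_0\rangle=0$, because $(0,g_0,0)\in\mathcal C$. It would therefore satisfy (2), so no such functional exists.

The subspace $L$ is closed, being the range of a bounded operator and of finite codimension. The projection of $\mathcal C$ to $W$ is $L+P(0,U)$. Its image in $W/L$ must have $0$ as an interior point, since otherwise it could be separated from $0$. Hence there are $u_i\in U$ and $(f_i,g_i,w_i)\in(F,G,P)(0,u_i)$, $i=2,\dots,m$, such that $0$ is interior to the convex hull of the classes of the $w_i$ in $W/L$.

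The closed convex cone

$$\{(x,f',g',p'):f'\in DFx,\ g'\in DGx,\ p'\in DPx\}$$

projects onto $L$. By the open mapping theorem for closed convex processes [13], every $p'\in L$ has a preimage in this cone of norm at most $C\|p'\|$. So for every small $w\in W$ there is $(y,z,w)\in\mathcal C$ with $(y,z)$ in a fixed bounded set. As $K\times M$ has interior points, so does $\mathcal C$.

By the separation theorem, $0\in\operatorname{int}\mathcal C$. We obtain $\hat x\in X$, $(f',g',p')\in DF\hat x\times DG\hat x\times DP\hat x$, $u_1\in U$ and $(f_1,g_1,w_1)\in(F,G,P)(0,u_1)$ with

$$f'+f_1-f_0\in-\operatorname{int}K,\qquad g'+g_1\in-\operatorname{int}M,\qquad p'+w_1=0. \tag{4}$$

Let $p_0$ be the section given by (i) for $\hat x$ and $p'$. Put $u_{m+1}=u_*$, and fix any $f_{m+1}\in F(0,u_*)$ and $g_{m+1}\in G(0,u_*)$.

*Step 2: a region without solutions.* Write $|\alpha|=\sum|\alpha_i|$ and $\hat\alpha=(1,0,\dots,0)$. We claim that there is $\delta_0>0$ such that, for small $t>0$,

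$$0\notin(1-|\alpha|)p_0(x)+\sum_{i=1}^{m+1}\alpha_i\operatorname{conv}P(x,u_i) \tag{5}$$

whenever $\alpha\in\mathbb R_+^{m+1}$ and $\|x-t\hat x\|+|\alpha-t\hat\alpha|\le\delta_0t$.

Given $\varepsilon>0$, for small $\delta_0$ and $t$ assumptions (ii) and (iii) provide

$$f^0\in F(x,u_0)\cap(f_0+tf'+\varepsilon t\bar B-K),\qquad f^i\in F(x,u_i)\cap(f_i+\varepsilon\bar B-K),$$

and similarly $g^0,g^i$. By (iv), $\{(f^i,g^i)\}\times\operatorname{conv}P(x,u_i)\subset\Phi(x)$. If (5) fails, the convex combination with weights $1-|\alpha|,\alpha_1,\dots,\alpha_{m+1}$ gives $(f,g,0)\in\Phi(x)$ with

$$f\in f_0+t(f'+f_1-f_0)+C(\varepsilon+\delta_0+t)t\bar B-K,$$
$$g\in(1-|\alpha|)g_0+t(g'+g_1)+C(\varepsilon+\delta_0+t)t\bar B-M.$$

For small $\varepsilon,\delta_0,t$, (4) yields $f\in f_0-\operatorname{int}K$ and $g\in-M$. This contradicts minimality and proves the claim.

In particular $\hat x\ne0$. Otherwise $w_1=-p_0'(0)\hat x=0$, and $x=0$, $\alpha=t\hat\alpha$ would violate (5).

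*Step 3: the correction.* Give $X\times\mathbb R^m$ the norm $\|x\|+|\alpha|$ and set

$$\Lambda(x,\alpha)=p_0'(0)x+\sum_{i=1}^m\alpha_iw_i.$$

This operator is onto. Fix $\kappa$ such that each $w\in W$ has a preimage of norm at most $\kappa\|w\|$.

Some combination of $w_2,\dots,w_m$ with strictly positive coefficients lies in $L$. Hence there is $\bar z=(\bar x,\bar\alpha)\in\operatorname{Ker}\Lambda$, within $\delta_0/3$ of $(\hat x,\hat\alpha)$, with $\bar x\ne0$ and all $\bar\alpha_i>0$. Fix

$$0<\delta\le\min\{\delta_0/3,\ \|\bar x\|/2,\ \bar\alpha_1,\dots,\bar\alpha_m\},$$

and let $\mathcal B_t$ be the closed ball with centre $t\bar z$ and radius $\delta t$. Let $C_0$ bound $\|c(.)\|$ and the Hölder constants of $c$ and of $P(.,u_i)$, $1\le i\le m+1$, near $0$.

Let $0<\eta\le t$. To data $z=(x,\alpha)\in\mathcal B_t$, $p_i\in P(x,u_i)$ for $1\le i\le m$, and $a\in W$, attach the residual

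$$\Psi=(1-|\alpha|-\eta)p_0(x)+\sum_{i=1}^m\alpha_ip_i+\eta a,\qquad e=\|\Psi\|.$$

A *correction* replaces $z$ by $z'$ with $\Lambda(z'-z)=-\Psi$ and $\|z'-z\|\le\kappa e$. It replaces $p_i$ by $p_i'\in P(x',u_i)$ with $\|p_i'-p_i\|\le C_0(\kappa e)^\theta$, as in Nadler's iteration [11]. It also replaces $a$ by a vector $a'$, specified below. If $z'\in\mathcal B_t$, the new residual is

$$\begin{aligned}\Psi'={}&\big[(1-|\alpha'|-\eta)(p_0(x')-p_0(x))-p_0'(0)(x'-x)\big]\\&+\sum_{i=1}^m(\alpha_i'-\alpha_i)(p_i-w_i-p_0(x))+\sum_{i=1}^m\alpha_i'(p_i'-p_i)+\eta(a'-a).\end{aligned}$$

When $t$ and all $\|p_i-w_i\|$ are small, the first two terms together have norm at most $e/6$. Put $C_1=C_0\max\{\kappa^\theta(|\bar\alpha|+\delta),\kappa^\gamma\}$. Then

$$e'\le e/6+C_1te^\theta+C_1\eta e^\gamma\qquad\text{if } a=c(x),\ a'=c(x'), \tag{6}$$

$$e'\le e/6+C_1te^\theta\qquad\text{if } a'=a. \tag{7}$$

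*Step 4: moving and then freezing the centre.* Put $\varepsilon_0=\min\{1,\delta_0/3,\delta/(4\kappa C_0)\}$. For a number $N$ to be chosen, set

$$\sigma=Nt^\beta,\qquad d=\frac1{2\kappa}\Big(\frac{\sigma}{2C_0}\Big)^{1/\theta},\qquad r=(6C_1t)^{1/(1-\theta)},\qquad \eta=\min\Big\{\varepsilon_0t,\frac{d^{1-\gamma}}{6C_1}\Big\}.$$

By (1),

$$\frac\beta\theta\le\frac1{1-\theta},\qquad 1+\beta\le\frac1{1-\theta},\qquad \beta+\frac{\beta(1-\gamma)}\theta=\frac1{1-\theta}.$$

We can therefore fix $N$ so large that, for all $t\in(0,1]$,

$$r\le d,\qquad r<\eta\sigma/2. \tag{8}$$

By (3) there are arbitrarily small $t$ with $\rho(t\|\bar x\|/2)\ge\sigma$. Take such a $t$. Then $\rho(\|x\|)\ge\sigma$ for all $(x,\alpha)\in\mathcal B_t$.

Start from $z=t\bar z$, $a=c(t\bar x)$ and $p_i\in P(t\bar x,u_i)$ with $\|p_i-w_i\|\le C_0\|t\bar x\|^\theta$. Since $\Lambda\bar z=0$, the initial residual satisfies $e_0\le o(t)+C_0\varepsilon_0t$. So $2\kappa e_0\le\delta t$ for small $t$.

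As long as $e>d$, make corrections with $a'=c(x')$. By (6), (8) and the choice of $\eta$, each of them at least halves $e$. Let $x^1$ be the point reached when $e\le d$ for the first time.

From then on keep $a=c(x^1)$ fixed, and make corrections as long as $e>r$. By (7), each of these also at least halves $e$.

By induction, the total displacement of $z$ is at most $2\kappa e_0\le\delta t$, and that of each $p_i$ is $O(t^\theta)$. Thus all the corrections stay in $\mathcal B_t$, and (6), (7) do apply. After finitely many steps we reach $(x^2,\alpha)\in\mathcal B_t$ with

$$\|\Psi\|\le r,\qquad\|x^2-x^1\|\le2\kappa d.$$

Let $A=\operatorname{conv}P(x^2,u_*)$. The choice of $d$ gives

$$B(a,\sigma)\subset\operatorname{conv}P(x^1,u_*)\subset A+\tfrac\sigma2\bar B.$$

We cancel the balls, as in [12]. Since $A$ has interior points, for any $w\notin A$ there is a functional $\phi$ of norm one with $\phi(w)\ge\sup_A\phi\ge\phi(a)+\sigma/2$. Hence $B(a,\sigma/2)\subset A$.

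By (8), $a-\Psi/\eta\in A$. Replacing $a$ by this vector makes the residual zero. This contradicts (5) for $x^2$ and the weights $(\alpha,\eta)$, because $\delta_0/3+\delta+\varepsilon_0\le\delta_0$. □

**Remark 1.** Under the constraint qualification of [8, Theorem 2], one has $\lambda\ne0$. Indeed, if $\lambda=0$, the Slater point forces $\mu=0$. Then $\nu$ is nonnegative on $L+P(x_0,U)$, which is assumed to be a neighborhood of zero, so $\nu=0$.

## 3. Examples

We now show that (3) cannot be weakened. The obstruction already appears for the inclusion $x\in uQ(x)$.

**Theorem 2.** *Let $0<\theta<1$, $0\le\gamma\le\theta$ and $N>0$. Let $W$ be a Banach space, and assume one of the following:*

*(a) $W$ has an infinite-dimensional complemented subspace with an unconditional basis;*

*(b) $W$ is infinite-dimensional and $\gamma=\theta$.*

*Then there are a neighborhood $V$ of $0$ in $W$ and a multifunction $Q:V\rightsquigarrow W$ with closed, convex, uniformly bounded values and the following properties.*

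1. *$Q$ is $\theta$-Hölder in the Hausdorff metric, and each point of $Q(0)$ lies on a $\theta$-Hölder section of $Q$.*
2. *$Q(x)\supset B(c(x),N\|x\|^{\beta(\theta,\gamma)})$ for a $\gamma$-Hölder map $c$ (a bounded map if $\gamma=0$).*
3. *$x\notin uQ(x)$ for all $x\in V$ and $u>0$.*

Case (a) includes infinite-dimensional Hilbert spaces, $c_0$, $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$, and $C[0,1]$. It also includes the space $C^1[0,1]$ of [8, Example 1].

**Corollary.** *Let $\theta,\gamma,W$ be as in Theorem 2, and let $\rho$ be nondecreasing. Consider all problems $(\tilde P)$ with this space $W$ that satisfy (i)–(iv) and have a $\theta$-Hölder, $(\rho,\gamma)$-thick constraint. The Fritz John condition is necessary for a local weak minimum in all these problems if and only if (3) holds.*

*Proof.* Theorem 1 gives one direction. If (3) fails, then $\rho(t)\le Nt^\beta$ for some $N$ and all small $t$. Take $Q$ from Theorem 2, and extend it by $\{0\}$ outside $V$. Let $X=W$, $Y=Z=\mathbb R$, $K=M=\mathbb R_+$, $U=[0,1]$ and

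$$F(x,u)=-u,\qquad G(x,u)=-1,\qquad P(x,u)=uQ(x)-x.$$

At $(x_0,u_0)=(0,0)$ we have $P(x,0)=\{-x\}$, so (i)–(iii) hold. Assumption (iv) follows from the convexity of $Q(x)$. The constraint is $\theta$-Hölder, and it is $(\rho,\gamma)$-thick with $u_*=1$ and centres $c(x)-x$.

The only feasible point in $V\times U$ is $(0,0)$, which is therefore a local minimum. But $\langle\mu,g_0\rangle=0$ gives $\mu=0$. Then (2) with $u=0$ gives $\nu=0$, and (2) with $u=1$ gives $\lambda=0$. □

Two lemmas prepare the proof of Theorem 2.

**Lemma 1.** *Let $\varphi\ge0$ be Lipschitz on a subset of a normed space. Let $h$ be a bounded map from $\{\varphi>0\}$ into a normed space with*

$$\|h(x)-h(x')\|\le \frac{C\|x-x'\|}{\max\{\varphi(x),\varphi(x')\}}.$$

*Then for $0<\sigma\le1$ the map $\varphi^\sigma h$, extended by zero, is $\sigma$-Hölder. Its constant depends only on $C$, $\sup\|h\|$, $\sigma$ and the Lipschitz constant of $\varphi$.*

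*Proof.* If $\varphi(x)\ge\varphi(x')>0$, the difference of the two values is at most

$$C\varphi(x)^\sigma\min\{1,\|x-x'\|/\varphi(x)\}+C|\varphi(x)-\varphi(x')|^\sigma\le C\|x-x'\|^\sigma.$$

If $\varphi(x')=0$, the second term alone is a bound. □

Let $E$ be a space with a normalized 1-unconditional basis $(e_n)$, ordered coordinatewise. For $J\subset\mathbb N$, write $y|_J$ for the restriction of $y$ to the coordinates in $J$. The next lemma uses the familiar device of cutting off the tail of a vector. It selects, in a Lipschitz way, a positive unit vector supported where $y$ is small.

**Lemma 2.** *There is $\tau:E\to E_+$ such that $\|\tau(y)\|=1$ and $\|y|_{\operatorname{supp}\tau(y)}\|\le2$ for all $y$, and*

$$\|\tau(y/r)-\tau(y'/r')\|\le C\,\frac{\|y-y'\|+|r-r'|}{\max\{r,r'\}}\qquad(r,r'>0). \tag{9}$$

*Proof.* Let $T_ny=\sum_{k\ge n}y_ke_k$. Put $\chi_0=0$ and $\chi_n(y)=\min\{1,(2-\|T_ny\|)^+\}$ for $n\ge1$. The sequence $\chi_n$ increases to $1$. Define

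$$\tau_0(y)=\sum_{n\ge1}\chi_n|y_n|e_n+\sum_{n\ge1}\big(\chi_n-\chi_{n-1}-\tfrac14\big)^+e_n.$$

The second sum has at most three nonzero terms. The support of $\tau_0(y)$ lies in $\{n:\|T_ny\|<2\}$, which gives the bound on the restriction of $y$.

Let $n$ be the first index with $\chi_n\ge\frac12$. If $\chi_n<1$, then $\|T_ny\|>1$, and the first sum has norm at least $\frac12$. If $\chi_n=1$, the second sum has a coordinate at least $\frac14$. Hence $\|\tau_0(y)\|\ge\frac14$. Put $\tau=\tau_0/\|\tau_0\|$.

Given $y,y'$, let $k$ be the first index at which $\chi_k(y)$ or $\chi_k(y')$ is positive; say $\chi_k(y')>0$. Put $\varepsilon=\|T_k(y-y')\|$. Then $|\chi_n(y)-\chi_n(y')|\le\varepsilon$ for all $n$, and $\|T_ky'\|<2$. So the first sums differ by at most $3\varepsilon$, and the second sums by at most $12\varepsilon$. It follows that $\|\tau(y)-\tau(y')\|\le120\varepsilon$.

In particular $\tau$ is Lipschitz. If $y'=sy$ with $\frac12\le s\le1$, then $\varepsilon\le4(1-s)$. These two facts give (9) when $\frac12\le r/r'\le2$. For other ratios, (9) follows from $\|\tau\|=1$. □

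The proof of Theorem 2 consists of two examples. Since $N$ is arbitrary, we may pass to equivalent norms.

**Example 1** (case (a)). We may assume that $W$ contains a space $E$ as above, with a projection $\pi:W\to E$ of norm one. Put

$$R=2N+2,\qquad S=\{s\in E_+:\|s\|\le2N\}.$$

For $x\ne0$ write

$$y=\pi x,\qquad t=\|x\|,\qquad d=t^{\beta/\theta},\qquad r=t^{1/(1-\theta)}.$$

By (1), $r=d^{1+\theta-\gamma}$. Both exponents of $t$ exceed $1$, so $d$ and $r$ are Lipschitz functions of $x$ on the unit ball. Let $V$ be a ball about $0$ on which $t\le1$, $Nd^\theta\le\frac12$ and $5Rr^\theta\le\frac12$.

We use $\tau$ at the two scales $r$ and $d$. Define

$$q(x)=5Rr^\theta\,\tau(y/r),\qquad \varrho_x(s)=Nd^\theta\Big(1-\Big\|\Big(\tau(y/d)-\frac{s}{2Nd^\gamma}\Big)^+\Big\|\Big)\quad(s\in S),$$

with $q(0)=0$ and $\varrho_0=0$. Set

$$Q(x)=\operatorname{cl}\{e_1+q(x)+s+b:\ s\in S,\ b\in W,\ \|b\|\le\varrho_x(s)\}.$$

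The function $\varrho_x$ is concave and $0\le\varrho_x\le Nd^\theta$. Hence $Q(x)$ is convex. Since $e_1,q(x),s\in E_+$, its points have norms between $\frac12$ and $R$.

*Property 1.* By (9) and Lemma 1, $q$ is $\theta$-Hölder. For $v,s\in E_+$ and $0<a'\le a$, one has, coordinate by coordinate,

$$0\le(v-s/a)^+-(v-s/a')^+\le(1-a'/a)v.$$

Apply this with $a=2Nd^\gamma$ and $a'=2N(d')^\gamma$, noting that $1-(d'/d)^\gamma\le1-d'/d$. Together with (9), it shows that $x\mapsto\varrho_x(s)/(Nd^\theta)$ satisfies the hypothesis of Lemma 1 with $\varphi=d$, uniformly in $s$. So

$$\sup_{s\in S}|\varrho_x(s)-\varrho_{x'}(s)|\le C\|x-x'\|^\theta,$$

and $Q$ is $\theta$-Hölder. The maps $x\mapsto e_1+s+q(x)$, $s\in S$, are sections through all points of $Q(0)=e_1+S$.

*Property 2.* For $x\ne0$ the point $s(x)=2Nd^\gamma\tau(y/d)$ belongs to $S$, and

$$\varrho_x(s(x))=Nd^\theta=N\|x\|^\beta.$$

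With $s(0)=0$, the map $s(.)$ is bounded, and it is $\gamma$-Hölder by Lemma 1 if $\gamma>0$. Take $c(x)=e_1+q(x)+s(x)$.

*Property 3.* Suppose that $x\in uQ(x)$ with $u>0$. Then $x\ne0$ and $u\ge t/R$. For each $\varepsilon>0$ there are $s\in S$ and $b\in W$ such that

$$y/u=e_1+q(x)+s+\pi b,\qquad\|b\|\le\varrho_x(s)+\varepsilon. \tag{10}$$

Let $J=\operatorname{supp}\tau(y/d)$. The identity $v=(v-w)^++v\wedge w$ and the triangle inequality give

$$\varrho_x(s)\le\tfrac12d^{\theta-\gamma}\|s|_J\|.$$

By Lemma 2, $\|y|_J\|\le2d$. The first three terms on the right of the equation in (10) are nonnegative, so restricting it to $J$ gives $\|s|_J\|\le2d/u+\|b\|$. Therefore

$$\|b\|\le\tfrac12d^{\theta-\gamma}\Big(\frac{2d}u+\|b\|\Big)+\varepsilon\le\frac ru+\frac{\|b\|}2+\varepsilon.$$

Thus $\|b\|\le2r/u+2\varepsilon$.

Now restrict the equation in (10) to the support of $\tau(y/r)$. There $y$ has norm at most $2r$, so

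$$5Rr^\theta=\|q(x)\|\le\frac{2r}u+\|b\|\le\frac{4r}u+2\varepsilon\le4Rr^\theta+2\varepsilon.$$

The last inequality uses $u\ge t/R$ and $r/t=r^\theta$. Letting $\varepsilon\to0$ gives a contradiction. □

**Example 2** (case (b)). Here $\beta=\theta/(1-\theta)$. Write $W=\mathbb R\times W_1$ with the maximum norm, and $x=(t,y)$.

By the theorem of Benyamini and Sternfeld [2], the closed unit ball of any infinite-dimensional normed space has a Lipschitz retraction onto its sphere. Let $\mathcal R$ be such a retraction for $W_1$. Put $h(y)=y-\mathcal R(y)$ for $\|y\|\le1$, and $h(y)=0$ otherwise. Then $\|h\|\le2$ and $\|y-h(y)\|\ge1$ for all $y$. Being Lipschitz with bounded support, $h$ satisfies (9) in place of $\tau$.

For $t>0$ put $r=3Nt^{1/(1-\theta)}$ and $q(x)=(r/t)\,h(y/r)$. For $t\le0$ put $q(x)=0$. Since $r/t=(3N)^{1-\theta}r^\theta$, Lemma 1 shows that $q$ is $\theta$-Hölder near $0$. Define

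$$c(x)=(1,q(x)),\qquad Q(x)=c(x)+N\|x\|^\beta\bar B,$$

on a ball $V$ where $N\|x\|^\beta\le\frac15$ and $\|q(x)\|\le\frac12$. Properties 1 and 2 hold, because $\beta\ge\theta$.

Suppose that $x\in uQ(x)$ with $u>0$. The first coordinate gives $\frac45u\le t\le\frac65u$, so $t>0$ and $|u/t-1|\le\frac14$. The second gives $\|y\|\le\frac7{10}u\le t$, so $\|x\|=t$. Consequently

$$\frac r2\le\|y-rh(y/r)\|-2r\Big|\frac ut-1\Big|\le\|y-uq(x)\|\le uNt^\beta\le\frac5{12}r,$$

which is impossible. This completes the proof of Theorem 2. □

**Remark 2.** The problems in the proof of the Corollary satisfy the constraint qualification of [8, Theorem 2]. Their map $G$ is single-valued, so they also serve for the version of the problem with $G(x,u)\subset-M$. They have $\theta$-Hölder sections through every point of every $P(x_0,u)$. Thus, in every infinite-dimensional $W$, the $C^1$ sections in $(i_2)$ of [8] cannot be replaced by $\theta$-Hölder ones for any $\theta<1$.

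## 4. Final remarks

The exponent $\theta/(1-\theta^2)$ can be read off from Step 4. A ball of radius $\rho$ in one value of the constraint survives, with half the radius, only while $x$ moves by about $\rho^{1/\theta}$. If nothing is known about the centres, this limits the weight that the ball can receive to about $\rho^{1/\theta}$. The ball can then absorb an error of order $\rho^{1+1/\theta}$, which must exceed the residual $t^{1/(1-\theta)}$ left by the iteration. Example 1 shows that no other argument does better. For $\theta=\frac12$, for instance, the critical radius is $\|x-x_0\|$ with $\frac12$-Hölder centres and $\|x-x_0\|^{2/3}$ with bounded ones.

Two questions are not settled here. For $\gamma<\theta$, sharpness has been proved only under assumption (a) of Theorem 2, and we do not know whether some infinite-dimensional space admits a larger exponent. We have also kept the smooth sections at the optimal parameter. Bressan's example [3] shows that combining Clarke tangent cones with merely continuous data is delicate even in finite dimensions, so their removal is a separate problem.

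## References

[1] C. S. Barroso, *Hölder-contractive mappings, nonlinear extension problem and fixed point free results*, J. Math. Anal. Appl. **528** (2023).

[2] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

[3] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. **45** (2007), 2054–2064.

[4] H. W. Corley, *Optimality conditions for maximizations of set-valued functions*, J. Optim. Theory Appl. **58** (1988), 1–10.

[5] F. S. De Blasi and G. Pianigiani, *A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces*, Funkcial. Ekvac. **25** (1982), 153–162.

[6] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), 229–236.

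[7] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[8] P. Q. Khanh and L. M. Luu, *Necessary optimality conditions in problems involving set-valued maps with parameters*, Acta Math. Vietnam. **26** (2001), 279–295.

[9] W. A. Kirk, *Hölder continuity and minimal displacement*, Numer. Funct. Anal. Optim. **19** (1998), 71–79.

[10] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[11] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.

[12] H. Rådström, *An embedding theorem for spaces of convex sets*, Proc. Amer. Math. Soc. **3** (1952), 165–169.

[13] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. **174** (1972), 127–140.

[14] P. H. Sach and B. D. Craven, *Invexity in multifunction optimization*, Numer. Funct. Anal. Optim. **12** (1991), 383–394.
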